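# A Short Proof of the Besson–Bielova–Jensen Theorem on Browser Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Besson, Bielova and Jensen gave a randomisation of browser configurations that protects users against an unknown fingerprinting program. For $N \geq 2$ equally likely users, a threshold $\frac1N \leq t \leq 1$, and any program modelled as a finite channel on configurations, no output identifies a user with probability above $t$. Their proof combines two lemmas on the entries of the randomised matrix with a theorem on cascades of channels. We prove the same statement, for the same mechanism, in a few lines and with no auxiliary result. The argument also gives the exact probability of identification for each program.

**Key-words:** browser fingerprinting, quantitative information flow, randomised response

## 1 Introduction

A tracker can recognise a visitor to a website by running a script that inspects her browser. She can defend herself by sometimes presenting a configuration that is not her own. Besson, Bielova and Jensen [1] formalised this defence. Their general result, Theorem 6 of [1], concerns $N$ equally likely users and a threshold $t$ between $\frac1N$ and $1$. It states that one explicit randomisation keeps the probability of identification at most $t$, whichever script is run.

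The mechanism has a simple reading. Each user presents her own configuration with probability $t$, and borrows that of each other user with probability $q = \frac{1-t}{N-1}$. Our proof follows this reading all the way to the output of the script.

**Example 1.** A site has three Firefox visitors and one Opera visitor, and the script outputs the browser name. Without protection, the output `Opera` identifies its user. With $t = \frac12$ we have $q = \frac16$, and the visitors present the following distributions.

| | `Firefox` | `Opera` |
|---|---|---|
| each of $i_1, i_2, i_3$ | $5/6$ | $1/6$ |
| $i_4$ | $1/2$ | $1/2$ |
| column sum | $3$ | $1$ |

The column sums are still $3$ and $1$, as they were before randomisation, and no visitor now holds more than half of a column. We show that the same happens for every output of every program.

### 1.1 Attacker model and assumptions

We keep the model of [1]. The sets of users, configurations and outputs are finite, and the a priori distribution on users is uniform. The attacker knows every user's true configuration and the randomisation mechanism. He supplies a terminating, possibly probabilistic program, which reads the presented configuration, and he sees its output.

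### 1.2 Organisation of the paper

Section 2 fixes the definitions. Section 3 states the theorem and gives its whole proof. Section 4 compares the proof with earlier arguments, and Section 5 concludes. Two corollaries, on which the theorem does not depend, are proved in the Appendix.

### 1.3 Contributions

In the model above, for $N \geq 2$ and $\frac1N \leq t \leq 1$, we give:

- A direct proof of Theorem 6 of [1], including the fact that the mechanism is a well-formed channel. It uses no data-processing inequality and no calculation with the number of users per configuration.
- An exact formula for the probability of guessing the identity after randomisation, which shows when the bound $t$ is attained.

## 2 Background on channels and threshold-based privacy

The notions of this section are those of [1]. A *channel* $\mathcal{C} = (I, O, C)$ consists of finite non-empty sets $I$ and $O$ and a non-negative matrix $C$, indexed by $I \times O$, whose rows sum to $1$. The *cascade* $\mathcal{C}_1 \otimes \mathcal{C}_2$ of channels $(I, S, C_1)$ and $(S, O, C_2)$ is the channel with matrix

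$$(C_1 \otimes C_2)[i,o] = \sum_{s \in S} C_1[i,s] \cdot C_2[s,o].$$

An output is *possible* if its column is not zero. Under the uniform prior, the a posteriori probability of an input $i$ given a possible output $o$ is

$$p(i|o) = \frac{C[i,o]}{\sum_{j \in I} C[j,o]}. \tag{1}$$

**Definition 1** (Threshold-based privacy)**.** The *probability of guessing* $\mathbb{P}(\mathcal{C})$ is the maximum of $p(i|o)$ over all inputs $i$ and possible outputs $o$. We call $\mathcal{C}$ *$t$-private* when $\mathbb{P}(\mathcal{C}) \leq t$.

In the fingerprinting problem, $I$ is the set of $N$ user identities and $S$ is the set of configurations. The *user channel* $\mathcal{U} = (I, S, U)$ has $U[i,s] = 1$ when $s$ is the configuration of user $i$, and $U[i,s] = 0$ otherwise. A *program channel* is an arbitrary channel $\mathcal{P} = (S, O, P)$.

**Definition 2** (Enforceable threshold)**.** Given $\mathcal{U}$ and $\mathcal{P}$, we call $t$ *enforceable* when $\mathcal{R} \otimes \mathcal{P}$ is $t$-private for some channel $\mathcal{R} = (I, S, R)$.

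The $N$ numbers $p(i|o)$ sum to $1$, so an enforceable threshold satisfies $t \geq \frac1N$.

## 3 Enforcing $t$-privacy for an arbitrary program

### 3.1 The randomised channel

Let $q = \frac{1-t}{N-1}$, and let $n_s$ be the number of users with configuration $s$. The mechanism $\mathcal{R} = (I, S, R)$ of [1, Equation (3)] is

$$R[i,s] = \begin{cases} t + q \cdot (n_s - 1) & \text{if } U[i,s] = 1 \\ q \cdot n_s & \text{otherwise.} \end{cases} \tag{2}$$

The construction presupposes that $N \geq 2$ and that $t$, being a probability, is at most $1$. The following statement therefore covers every enforceable threshold to which it applies.

**Theorem 1** (Theorem 6 and Lemma 1 of [1])**.** *Let $\mathcal{U}$ be a user channel with $N \geq 2$ equally likely identities, and let $\frac1N \leq t \leq 1$. Then (2) defines a channel $\mathcal{R}$, and every program channel $\mathcal{P}$ satisfies*

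$$\mathbb{P}(\mathcal{R} \otimes \mathcal{P}) \leq t.$$

*Proof.* We have $t + (N-1)q = 1$, and $0 \leq q \leq t$ because $\frac1N \leq t \leq 1$. In both lines of (2), the factor of $q$ counts the users other than $i$ whose configuration is $s$. Hence

$$R[i,s] = t \cdot U[i,s] + q \sum_{j \neq i} U[j,s]. \tag{3}$$

Each row of $R$ is thus a convex combination of rows of $U$, so $\mathcal{R}$ is a channel.

Fix an output $o$ and put $w_j = (U \otimes P)[j,o] \geq 0$. Multiplying (3) by $P[s,o]$ and summing over $s$ gives

$$(R \otimes P)[i,o] = t \cdot w_i + q \sum_{j \neq i} w_j. \tag{4}$$

This entry is at most $t \sum_j w_j$, since $q \leq t$. Its sum over $i$ is $\sum_j w_j$, since each $w_j$ receives total weight $t + (N-1)q = 1$. By (1), $p(i|o) \leq t$ whenever $o$ is possible. □

### 3.2 Consequences

Taking $P$ to be the identity matrix shows that $\mathcal{R}$ itself is $t$-private, which is Lemma 2 of [1]. Theorem 3 of [1] follows as well.

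**Corollary 1** (Enforceability)**.** *For any user channel with $N$ equally likely identities and any program channel, $t$ is enforceable exactly when $t \geq \frac1N$.*

Equation (4) also determines how much the attacker learns from a particular program.

**Corollary 2** (Exact probability of guessing)**.** *Under the hypotheses of Theorem 1, every program channel $\mathcal{P}$ satisfies*

$$\mathbb{P}(\mathcal{R} \otimes \mathcal{P}) = q + (t - q) \cdot \mathbb{P}(\mathcal{U} \otimes \mathcal{P}).$$

*For $t > \frac1N$, this equals $t$ if and only if some output of $\mathcal{U} \otimes \mathcal{P}$ can be produced by exactly one user.*

**Example 2.** In Example 1, only $i_4$ produces `Opera` before randomisation, so the probability of guessing after randomisation is exactly $\frac12$. Had there been two users of each browser, it would have been $\frac16 + \frac13 \cdot \frac12 = \frac13$.

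## 4 Related work and Discussion

### 4.1 The original proof

Besson *et al.* [1] reach the theorem in three steps:

1. Their Lemma 1 bounds the entries of (2) in two cases and computes the row sums.
2. Their Lemma 2 expands the column sums in terms of $t$, $N$ and $n_s$, and then checks the privacy inequality in two cases.
3. Their Theorem 2 shows, by rewriting a posteriori probabilities, that appending a channel cannot raise the probability of guessing.

In our proof, the first step is immediate from (3), and the two observations on (4) replace the other two.

The idea behind (3) is due to Besson *et al.* They start from the matrix $R_{Id}$ with $t$ on the diagonal and $q$ elsewhere, note that its probability of guessing is $t$, and obtain $R$ by merging columns [1, Section 7]. Their proofs then work only with the merged entries (2). We keep the users separate until the program has been applied, which removes the calculations.

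This comparison refers to the research report. We have not consulted the conference version [2], and we know of no other published proof of the theorem.

### 4.2 Worst-case leakage and post-processing

The quantity $\mathbb{P}$ is the worst-case posterior vulnerability of Espinoza and Smith [4], and bounding it by a threshold goes back to Mardziel *et al.* [9]. Under the uniform prior, $t$-privacy amounts to the bound $\log(Nt)$ on the pointwise maximal leakage of Saeidian *et al.* [10]. Bounds of this kind are known to survive post-processing. Jiang *et al.* [7, Lemma 1] give a short proof for local information privacy, which writes each final posterior as a mixture of intermediate posteriors.

These tools allow a shorter proof than the original one to be assembled. One checks that $R = R_{Id} \otimes U$, bounds the posteriors of $R_{Id}$, and then proves and applies the post-processing lemma. This is the closest argument to ours, although we have not seen it written down for this theorem. Our proof shares its first step and uses the same two facts about $t$ and $q$. It dispenses with the intermediate posteriors and the lemma: randomisation leaves the denominator of (1) unchanged, so only the numerator has to be bounded.

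### 4.3 Randomised response

The matrix $R_{Id}$ is Warner's randomised response [11], in the many-valued form studied by Kairouz *et al.* [8], applied to identities. Grosse *et al.* [6] note that this matrix is doubly stochastic and compute its pointwise maximal leakage. Randomising data while preserving expected counts is the principle of invariant post-randomisation, described by Gouweleeuw *et al.* [5]. Chatzikokolakis *et al.* [3] treat the rows of a cascade as convex combinations of the rows of its second channel, as we do in (3) and (4), in order to bound a different security measure.

## 5 Conclusions and further work

For equally likely users and $\frac1N \leq t \leq 1$, the mechanism of [1] redistributes each column of $U \otimes P$ among the users. The total is unchanged and nobody receives more than a fraction $t$ of it, which is exactly $t$-privacy.

The proof never uses the fact that $\mathcal{U}$ is deterministic once (3) is established. It therefore applies to users with random configurations too, if (3) is taken as the definition of $R$. We have not addressed how often users must switch configuration. Other doubly stochastic weights bounded by $t$ give the same privacy guarantee, and it would be interesting to know how close they come to the optimal usability defined in [1].

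## Appendix

**Corollary 1** (Enforceability)**.** *For any user channel with $N$ equally likely identities and any program channel, $t$ is enforceable exactly when $t \geq \frac1N$.*

*Proof.* Necessity was shown after Definition 2. If $t \geq 1$, every channel is $t$-private. If $\frac1N \leq t < 1$, then $N \geq 2$ and Theorem 1 supplies the required channel. □

**Corollary 2** (Exact probability of guessing)**.** *Under the hypotheses of Theorem 1, every program channel $\mathcal{P}$ satisfies*

$$\mathbb{P}(\mathcal{R} \otimes \mathcal{P}) = q + (t - q) \cdot \mathbb{P}(\mathcal{U} \otimes \mathcal{P}).$$

*For $t > \frac1N$, this equals $t$ if and only if some output of $\mathcal{U} \otimes \mathcal{P}$ can be produced by exactly one user.*

*Proof.* By the proof of Theorem 1, column $o$ has the same sum $W = \sum_j w_j$ in both cascades, so they have the same possible outputs. For such an output, dividing (4) by $W$ shows that the a posteriori probability of $i$ in $\mathcal{R} \otimes \mathcal{P}$ is

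$$q + (t - q) \cdot \frac{w_i}{W}.$$

Here $w_i / W$ is the a posteriori probability of $i$ in $\mathcal{U} \otimes \mathcal{P}$. As $t - q \geq 0$, maximising over $i$ and $o$ gives the formula.

If $t > \frac1N$, then $t - q > 0$, so the value is $t$ exactly when $\mathbb{P}(\mathcal{U} \otimes \mathcal{P}) = 1$. This holds exactly when some column of $U \otimes P$ has a single non-zero entry. □
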